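\documentclass[12pt,twoside,reqno]{amsart}
\usepackage{mathptmx, amsmath, amssymb, amsfonts, amsthm, enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gph}{gph}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\xb}{\bar{x}}
\newcommand{\wto}{\xrightarrow{w^*}}

\begin{document}
\title[A Short Proof of Directional Optimality Conditions]
{A Short Proof of Directional Optimality Conditions in Asplund Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mao and Ye recently proved a directional multiplier rule for problems with two constraints in Asplund spaces. Their proof combines a joint criterion for directional metric subregularity with a separately proved optimality condition. We obtain both from one variational argument. The joint criterion follows from one use of Ekeland's principle, with the first constraint kept exactly satisfied, and one use of the fuzzy sum rule. The optimality condition follows from the same result once the objective is treated as a constraint with an auxiliary real variable. No directional calculus is quoted, and the assumption that a certain distance is attained is removed.
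\end{abstract}

\maketitle

\section{Introduction}
This note concerns the constrained problem
\begin{equation}\label{eq:model}
    \min_{x\in X}\quad f(x)\qquad\text{s.t.}\quad P(x)\in\Lambda .
\end{equation}
Here $P$ is a continuous mapping between Asplund spaces $X$ and $Y$, the set $\Lambda\subset Y$ is closed, and $f:X\to\R$ is locally Lipschitz. We put $G(x):=P(x)-\Lambda$. Our main interest is the case $Y=Y_1\times Y_2$, $P=(P_1,P_2)$, $\Lambda=\Lambda_1\times\Lambda_2$, that is,
\begin{equation}\label{eq:joint_model}
    \min_{x\in X}\quad f(x)\qquad\text{s.t.}\quad P_1(x)\in\Lambda_1,\quad P_2(x)\in\Lambda_2,
\end{equation}
when an error bound is known for the first constraint only.

Gfrerer \cite[Theorem~7]{G13} showed that metric subregularity of $G$ along a critical direction yields a multiplier rule in coderivative form. In finite dimensions, subregularity can be checked through directional pseudo- or quasi-normality \cite{BYZ,BCH}. For smooth finite-dimensional systems with one subregular part, Gfrerer and Ye \cite[Theorem~2]{GY} derived from \cite{G13} a test in which only the multiplier of the other part has to vanish.

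Mao and Ye \cite{MY} brought these ideas together in Asplund spaces. Their multiplier rule for \eqref{eq:joint_model}, \cite[Theorem~5.1]{MY}, rests on two results with separate proofs. The first is a joint criterion for subregularity \cite[Theorem~4.12]{MY}. Its proof applies Ekeland's principle to a penalized distance function and uses a case analysis to show that the second residual does not vanish. It then applies the fuzzy sum rule, chooses a nearest point, and applies a second fuzzy rule to a marginal function. The second result is an optimality condition for \eqref{eq:model} \cite[Theorem~3.8]{MY}. Its proof invokes a directional Fermat rule, together with sum, preimage and scalarization rules from \cite{MYvalue}.

We prove all three theorems by a shorter route.
\begin{itemize}
    \item We apply Ekeland's principle to the norm of the second residual, on the set where the first constraint holds exactly, and penalize only afterwards (Theorem~\ref{thm:core}). The residual is then automatically nonzero, and one fuzzy sum gives all the multipliers. This proves the joint criterion without the attainment assumption of \cite{MY} (Theorem~\ref{thm:joint}).
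    \item If $\xb$ is a local minimizer and $u$ is critical, the system
    \[
        P(x)\in\Lambda,\qquad f(x)+\tau^2\le f(\xb)
    \]
    in the variables $(x,\tau)$ is not subregular in the direction $(u,1)$. Theorem~\ref{thm:core} therefore supplies the Lagrange multipliers as well (Theorem~\ref{thm:optimality}). A short scalarization lemma then gives the multiplier rule for \eqref{eq:joint_model} (Theorem~\ref{thm:main}).
\end{itemize}

Most of the ingredients have predecessors. Keeping one constraint exact is the idea of the intersection theorem of Klatte and Kummer \cite[Theorem~3.6]{KK}, and the penalization is Clarke's \cite[Proposition~2.4.3]{Clarke}. Applying Ekeland's principle to a failed error bound is standard; see \cite[Lemma~3.1]{BCH} for a single constraint. The alignment relation \eqref{eq:align} appears in \cite[Corollary~1]{G14} and in the proof in \cite{MY}. Obtaining multipliers from a lack of regularity of the objective and constraints taken together is classical, and its directional form is due to Gfrerer \cite{G13}. The scalarization argument is that of \cite[Lemma~3.27 and Theorem~3.28]{M06}, adapted to directions in \cite{MYvalue}. Our contribution is the arrangement of the proof of Theorem~\ref{thm:core} and the reduction of the optimality condition to it.

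Section~\ref{sec:prelim} collects the definitions and the three classical results that we quote. Section~\ref{sec:subreg} treats subregularity, Section~\ref{sec:opt} treats optimality, and Section~\ref{sec:conclusions} concludes.

\subsection*{Notation}
All spaces are real Asplund spaces. Finite products, which are again Asplund, carry the sum norm, so their duals carry the maximum norm. The image space $\R^d$ is Euclidean. We write $\B$ for the closed unit ball, $\delta_\Omega$ for the indicator function of $\Omega$, $\gph$ for the graph, and $\wto$ for weak$^*$ convergence. The symbol $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. In the proofs, assertions involving $k$ are made for all sufficiently large $k$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Normal Cones, Coderivatives and Subdifferentials}
The \emph{Fr\'echet subdifferential} $\widehat\partial\varphi(x)$ of a function $\varphi$ finite at $x$ consists of the $x^*\in X^*$ such that
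\[
    \varphi(x')\ge\varphi(x)+\langle x^*,x'-x\rangle-o(\|x'-x\|)\qquad\text{as }x'\to x.
\]
It contains $0$ at a local minimizer, and it is the usual subdifferential when $\varphi$ is convex. Its elements have norm at most $L$ when $\varphi$ is $L$-Lipschitz near $x$. The \emph{Fr\'echet normal cone} at $x\in\Omega$ is $\widehat N(x;\Omega):=\widehat\partial\delta_\Omega(x)$. The \emph{Fr\'echet coderivative} of $P$ is
\[
    \widehat D_N^*P(x)(y^*):=\bigl\{x^*\mid (x^*,-y^*)\in\widehat N\bigl((x,P(x));\gph P\bigr)\bigr\}.
\]
If $P$ is Lipschitz near $x$, then $\|x'-x\|+\|P(x')-P(x)\|$ is comparable to $\|x'-x\|$, and hence
\begin{equation}\label{eq:frechet_scalar}
    \widehat D_N^*P(x)(y^*)=\widehat\partial\langle y^*,P\rangle(x).
\end{equation}

A Fr\'echet normal to a set is also normal to every subset containing the base point. In particular, the components of a normal to a product are normal to the factors. Likewise, let $y=P(x)-s$ with $s\in\Lambda$. The subsets $\gph P-(0,s)$ and $\{x\}\times(P(x)-\Lambda)$ of $\gph G$ both contain $(x,y)$, which gives the decoupling relation of \cite{BYZ,MY}:
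\begin{equation}\label{eq:decouple}
    (x^*,-y^*)\in\widehat N\bigl((x,y);\gph G\bigr)
    \ \Longrightarrow\
    x^*\in\widehat D_N^*P(x)(y^*),\ \ y^*\in\widehat N(s;\Lambda).
\end{equation}

Let $\varphi$ be Lipschitz near $\xb$. The \emph{directional subdifferential} $\partial\varphi(\xb;u)$ is the set of weak$^*$ limits of sequences $x_k^*\in\widehat\partial\varphi(x_k)$, where $(x_k-\xb)/t_k\to u$ for some $t_k\downarrow0$. For closed $\Omega$, the \emph{directional normal cone} $N(\xb;\Omega;u)$ is defined in the same way from $\widehat N(x_k;\Omega)$ with $x_k\in\Omega$. In Asplund spaces these agree with the definitions by $\varepsilon$-subgradients and $\varepsilon$-normals, as recalled in \cite[Section~2]{MY}. We also put
\[
    D_N^*P\bigl(\xb;(u,v)\bigr)(y^*):=\bigl\{x^*\mid(x^*,-y^*)\in N\bigl((\xb,P(\xb));\gph P;(u,v)\bigr)\bigr\}.
\]
The \emph{Hadamard directional derivative} $P'_H(\xb;u)$ is the limit, when it exists, of $(P(\xb+tu')-P(\xb))/t$ as $t\downarrow0$ and $u'\to u$.

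\subsection{Directional Regularity Properties}
For $\eta>0$, let
\[
    \V_\eta=\V_\eta(\xb;u):=\{\xb+tu'\mid 0\le t\le\eta,\ \|u'-u\|\le\eta\}.
\]

\begin{definition}\label{def:regularity}
Let $F:X\rightrightarrows Y$ with $0\in F(\xb)$. At $(\xb,0)$ in the direction $u$, the mapping $F$ is called
\begin{enumerate}
\item[(i)] \emph{metrically subregular} if, for some $\kappa,\eta>0$,
\begin{equation}\label{eq:subregular}
    \dist\bigl(x,F^{-1}(0)\bigr)\le\kappa\dist\bigl(0,F(x)\bigr)\qquad\forall x\in\V_\eta;
\end{equation}
\item[(ii)] \emph{Lipschitz-like} if, for some $\ell,\eta>0$,
\begin{equation}\label{eq:liplike}
    F(x)\cap\eta\B\subset F(x')+\ell\|x-x'\|\B\qquad\forall x,x'\in\V_\eta.
\end{equation}
\end{enumerate}
\end{definition}

In \cite{MY} the directional neighborhoods are the sets of points $\xb+z$ with $\|z\|\le\varepsilon$ and $\bigl\|\|u\|z-\|z\|u\bigr\|\le\delta\|z\|\|u\|$. Each member of either family contains a member of the other, so the definitions are equivalent. Indeed, for $u=0$ both families consist of balls. For $u\ne0$, the last inequality holds for $z$ near $u$ and is invariant under positive scaling of $z$. Conversely, for $z\ne0$ it gives $\|z/t-u\|\le\delta\|u\|$ with $t=\|z\|/\|u\|$.

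If $P$ is Lipschitz near $\xb$, then $G$ is Lipschitz-like in every direction, because $G(x)=G(x')+P(x)-P(x')$.

\subsection{Classical Tools}
We use the following three results without proof.
\begin{enumerate}
\item[(E)] \emph{Ekeland's principle} \cite{Ekeland}. Let $(M,d)$ be a complete metric space, let $g:M\to[0,\infty)$ be continuous, and let $a\in M$ and $\sigma>0$. Then some $b\in M$ with $d(a,b)\le g(a)/\sigma$ minimizes $g+\sigma d(\cdot,b)$ over $M$.
\item[(F)] \emph{The fuzzy sum rule} \cite{Fabian}, \cite[Theorem~2.33]{M06}. On an Asplund space, let $\varphi_0$ be lower semicontinuous and finite at $x$, and let $\varphi_1,\dots,\varphi_n$ be Lipschitz near $x$. For every $x^*\in\widehat\partial(\sum_j\varphi_j)(x)$ and $\gamma>0$, there are $x_j\in x+\gamma\B$ and $x_j^*\in\widehat\partial\varphi_j(x_j)$ with $\|x^*-\sum_jx_j^*\|\le\gamma$. (The case of several summands follows from that of two by induction.)
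\item[(W)] Every bounded sequence in the dual of an Asplund space has a weak$^*$ convergent subsequence; see \cite[Section~2.2]{M06}.
\end{enumerate}

\section{Sufficient Conditions for Directional Metric Subregularity}\label{sec:subreg}

The next theorem contains the variational argument on which everything else rests. We state it for arbitrary mappings with closed graphs.

\begin{theorem}\label{thm:core}
Let $F_i:X\rightrightarrows Y_i$ have closed graphs and satisfy $0\in F_i(\xb)$, $i=1,2$. Suppose that, at $(\xb,0)$ in the direction $u$, the mapping $F_1$ is metrically subregular and $F_2$ is Lipschitz-like, but $F(x):=F_1(x)\times F_2(x)$ is not metrically subregular. Then there are $t_k\downarrow0$, points $(x_{i,k},y_{i,k})\in\gph F_i$ and normals
$(x_{i,k}^*,-y_{i,k}^*)\in\widehat N\bigl((x_{i,k},y_{i,k});\gph F_i\bigr)$ such that
\begin{gather}
    \frac{x_{i,k}-\xb}{t_k}\to u,\qquad\frac{y_{i,k}}{t_k}\to0,\qquad i=1,2,\label{eq:primal}\\
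    \|x_{1,k}^*+x_{2,k}^*\|\to0,\qquad\sup_k\|y_{1,k}^*\|<\infty,\qquad\|y_{2,k}^*\|=1,\label{eq:dual}\\
    y_{2,k}\ne0,\qquad\Bigl\langle y_{2,k}^*,\frac{y_{2,k}}{\|y_{2,k}\|}\Bigr\rangle\to1.\label{eq:align}
\end{gather}
\end{theorem}

\begin{proof}
Consider the closed sets
\[
    S:=F^{-1}(0),\qquad M:=\{(x,y)\in\gph F_2\mid 0\in F_1(x)\},\qquad\Gamma:=\gph F_1\times\gph F_2.
\]
Estimate \eqref{eq:subregular} fails for $F$ with $\kappa=k^2$ and $\eta=1/k$. Hence there are $a_k=\xb+t_ku_k$, with $t_k\downarrow0$ and $u_k\to u$, and $b_{i,k}\in F_i(a_k)$ such that
\begin{equation}\label{eq:failure}
    k^2\bigl(\|b_{1,k}\|+\|b_{2,k}\|\bigr)<d_k:=\dist(a_k,S)\le t_k\|u_k\|.
\end{equation}

\textbf{Step 1: Distance to $M$.}
Choose $\eta,\kappa,\ell>0$ such that $F_2$ satisfies \eqref{eq:liplike} and $F_1$ satisfies \eqref{eq:subregular} with a constant smaller than $\kappa$. Put $c:=(1+\kappa)(1+\ell)$, and let $U_k$ be the open ball with center $(a_k,0,a_k,0)$ and radius $\eta t_k/(2c)$. We claim that
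\begin{equation}\label{eq:distance}
    \dist\bigl((x_2,y_2),M\bigr)\le c\bigl(\|x_1-x_2\|+\|y_1\|\bigr)
    \qquad\forall(x_1,y_1,x_2,y_2)\in\Gamma\cap U_k.
\end{equation}
Indeed, the ball $a_k+\frac12\eta t_k\B$ lies in $\V_\eta$ and contains $x_1$ and $x_2$. By \eqref{eq:subregular} there is $x'\in F_1^{-1}(0)$ with $\|x'-x_1\|\le\kappa\|y_1\|$, and $x'$ lies in the same ball. Since $\|y_2\|\le\eta$, \eqref{eq:liplike} gives $y'\in F_2(x')$ with $\|y'-y_2\|\le\ell\|x'-x_2\|$. Then $(x',y')\in M$, and its distance from $(x_2,y_2)$ is at most $(1+\ell)(\|x_1-x_2\|+\kappa\|y_1\|)$.

\textbf{Step 2: Minimization on $M$.}
By \eqref{eq:failure}, we may apply \eqref{eq:distance} to $(a_k,b_{1,k},a_k,b_{2,k})$. This yields a point of $M$ within $cd_k/k^2$ of $(a_k,0)$. The function $g(x,y):=\|y\|$ is at most $cd_k/k^2$ at that point. Thus (E), with $\sigma=1/k$, provides $(z_k,w_k)\in M$ that minimizes
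\[
    h_k(x,y):=\|y\|+\tfrac1k\|(x,y)-(z_k,w_k)\|
\]
over $M$ and satisfies
\begin{equation}\label{eq:close}
    \|z_k-a_k\|+\|w_k\|\le 2cd_k/k=o(t_k).
\end{equation}
In particular $\|z_k-a_k\|<d_k$, so $z_k\notin S$. As $(z_k,w_k)\in M$, this forces $w_k\ne0$.

Since $h_k$ is $2$-Lipschitz, $h_k(z_k,w_k)\le h_k+2\dist(\cdot,M)$ on all of $X\times Y_2$. By \eqref{eq:distance}, the point $p_k:=(z_k,0,z_k,w_k)\in\Gamma\cap U_k$ is therefore a local minimizer of
\[
    \delta_\Gamma(x_1,y_1,x_2,y_2)+\|y_2\|+2c\|y_1\|+2c\|x_1-x_2\|+\tfrac1k\|(x_2,y_2)-(z_k,w_k)\|.
\]

\textbf{Step 3: Multipliers.}
Apply (F) to these five terms at $p_k$, with $x^*=0$ and $\gamma=\|w_k\|/k\le1/k$. The first term contributes a Fr\'echet normal $(x_{1,k}^*,-y_{1,k}^*,x_{2,k}^*,-y_{2,k}^*)$ to $\Gamma$ at a point $(x_{1,k},y_{1,k},x_{2,k},y_{2,k})$ within $\gamma$ of $p_k$. Its two halves are normal to the two graphs, and \eqref{eq:close} gives \eqref{eq:primal}.

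The other four terms are convex. They contribute
\[
    (0,0,0,\omega_k),\qquad(0,\zeta_k,0,0),\qquad(\xi_k,0,-\xi_k,0)
\]
and a functional of norm at most $1/k$. Here $\|\zeta_k\|\le2c$, and $\omega_k$ is a subgradient of the norm at a point $w_k'$ within $\gamma$ of $w_k$. The sum of all five contributions has norm at most $1/k$, so
\[
    \|x_{1,k}^*+x_{2,k}^*\|\le\frac4k,\qquad
    \|y_{1,k}^*\|\le2c+\frac2k,\qquad
    \|y_{2,k}^*-\omega_k\|\le\frac2k .
\]
Both $w_k'$ and $y_{2,k}$ lie within $\|w_k\|/k$ of $w_k$, so they are nonzero. Hence $\|\omega_k\|=1$ and $\langle\omega_k,w_k'\rangle=\|w_k'\|$, and consequently
\[
    0\le\|y_{2,k}\|-\langle\omega_k,y_{2,k}\rangle\le2\|y_{2,k}-w_k'\|\le\frac{4}{k-1}\|y_{2,k}\|.
\]
Thus $\|y_{2,k}^*\|\to1$ and \eqref{eq:align} holds. Dividing both normals by $\|y_{2,k}^*\|$ preserves \eqref{eq:align} and gives \eqref{eq:dual}.
\end{proof}

From now on, $F_i:=P_i-\Lambda_i$ are the constraint mappings of \eqref{eq:joint_model}, and $\xb$ is feasible. The graph of $F_i$ is closed because $P_i$ is continuous and $\Lambda_i$ is closed. In \cite{MY} arbitrary reference values $\bar y_i\in F_i(\xb)$ are allowed. Replacing $\Lambda_i$ by $\Lambda_i+\bar y_i$ reduces that setting to ours.

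\begin{definition}[{\cite[Definition~4.11]{MY}}]\label{def:normality}
Consider sequences $t_k\downarrow0$, $(x_{i,k},y_{i,k})\in\gph F_i$ and $(x_{i,k}^*,y_{i,k}^*)$ that satisfy \eqref{eq:primal}, \eqref{eq:dual} and
\begin{equation}\label{eq:decoupled}
    x_{i,k}^*\in\widehat D_N^*P_i(x_{i,k})(y_{i,k}^*),\quad
    y_{i,k}^*\in\widehat N\bigl(P_i(x_{i,k})-y_{i,k};\Lambda_i\bigr),\quad i=1,2.
\end{equation}
\begin{enumerate}
\item[(i)] \emph{Joint directional pseudo-normality} holds at $\xb$ in the direction $u$ if no such sequences have $\langle y_{2,k}^*,y_{2,k}\rangle>0$ for all large $k$.
\item[(ii)] For $Y_2=\R^d$, \emph{joint directional quasi-normality} holds at $\xb$ in the direction $u$ if no such sequences have $y_{2,k}^*\to y_2^*$ with $[y_2^*]_j[y_{2,k}]_j>0$ for all large $k$ and all $j$ such that $[y_2^*]_j\ne0$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:joint}
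Suppose that, at $(\xb,0)$ in the direction $u$, the mapping $F_1$ is metrically subregular and $F_2$ is Lipschitz-like. If joint directional pseudo-normality or quasi-normality holds at $\xb$ in the direction $u$, then $F=F_1\times F_2$ is metrically subregular at $(\xb,0)$ in the direction $u$.
\end{theorem}

\begin{proof}
Otherwise, take the sequences of Theorem~\ref{thm:core}. They satisfy \eqref{eq:decoupled} by \eqref{eq:decouple}, and \eqref{eq:align} shows that pseudo-normality fails. If $Y_2=\R^d$, pass to a subsequence with $y_{2,k}^*\to y_2^*$. The two unit vectors in \eqref{eq:align} have inner product tending to $1$, so $y_{2,k}/\|y_{2,k}\|\to y_2^*$ as well. Hence quasi-normality also fails.
\end{proof}

\begin{remark}
Theorem~\ref{thm:joint} contains \cite[Theorem~4.12 and Corollary~4.13]{MY}. We did not need the assumptions made there that $(u,0)$ is tangent to both graphs and that $\dist(0,F_2(x))$ is attained. The latter is a real restriction. For example, if $Y_2=c_0$ and $\Lambda_2=\{y\mid\sum_n2^{-n}y_n=0\}$, then no point outside $\Lambda_2$ has a nearest point in $\Lambda_2$.
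\end{remark}

\section{Directional Optimality Conditions}\label{sec:opt}

We now apply Theorem~\ref{thm:core} with the objective in the role of the second constraint.

\begin{definition}[{\cite[Definition~5]{G13}}]
A direction $u$ is \emph{critical} for \eqref{eq:model} at a feasible point $\xb$ if, for some $t_k\downarrow0$ and $u_k\to u$,
\begin{equation}\label{eq:critical}
    \max\{f(\xb+t_ku_k)-f(\xb),0\}+\dist\bigl(P(\xb+t_ku_k),\Lambda\bigr)=o(t_k).
\end{equation}
\end{definition}

\begin{definition}[{\cite[Definition~3.25]{M06}}]\label{def:strict}
A mapping $P$ that is Lipschitz near $\xb$ is \emph{weak$^*$ strictly Lipschitzian} at $\xb$ if
\[
    \Bigl\langle y_k^*,\frac{P(x_k+\tau_kh)-P(x_k)}{\tau_k}\Bigr\rangle\to0
\]
whenever $h\in X$, $x_k\to\xb$, $\tau_k\downarrow0$ and $y_k^*\wto0$.
\end{definition}

The following lemma scalarizes the coderivative and separates the components of $P$ at the same time.

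\begin{lemma}\label{lem:scalar}
Let $P=(P_1,\dots,P_m)$, where each $P_i$ is weak$^*$ strictly Lipschitzian at $\xb$, and suppose that $v:=P'_H(\xb;u)$ exists. Then, for every $z^*=(z_1^*,\dots,z_m^*)$,
\[
    D_N^*P\bigl(\xb;(u,v)\bigr)(z^*)\subset\sum_{i=1}^m\partial\langle z_i^*,P_i\rangle(\xb;u),
\]
with equality when $m=1$.
\end{lemma}

\begin{proof}
Let $x^*$ belong to the left-hand side. By \eqref{eq:frechet_scalar}, it is the weak$^*$ limit of some $x_k^*\in\widehat\partial\langle y_k^*,P\rangle(x_k)$, where $y_k^*\wto z^*$, $t_k\downarrow0$ and $(x_k-\xb)/t_k\to u$. Apply (F) with $\gamma=t_k^2$ to
\[
    \langle y_k^*,P\rangle=\langle y_k^*-z^*,P\rangle+\sum_{i=1}^m\langle z_i^*,P_i\rangle .
\]
We obtain subgradients $x_{0,k}^*,\dots,x_{m,k}^*$ of the respective terms, at points $x_{i,k}\in x_k+t_k^2\B$, whose sum tends weak$^*$ to $x^*$. Given $h\in X$, the definition of a Fr\'echet subgradient lets us choose $\tau_k\downarrow0$ such that
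\[
    \langle x_{0,k}^*,h\rangle\le\Bigl\langle y_k^*-z^*,\frac{P(x_{0,k}+\tau_kh)-P(x_{0,k})}{\tau_k}\Bigr\rangle+\frac1k .
\]
The right-hand side tends to $0$ by Definition~\ref{def:strict}, applied to each $P_i$. The same argument applies to $-h$, so $x_{0,k}^*\wto0$. For $i\ge1$, the sequence $x_{i,k}^*$ is bounded because $P_i$ is Lipschitz near $\xb$. By (W), along a subsequence each of these converges weak$^*$ to an element of $\partial\langle z_i^*,P_i\rangle(\xb;u)$. The limits add up to $x^*$.

For $m=1$, the reverse inclusion follows from \eqref{eq:frechet_scalar} with $y^*=z^*$, since $(x_k-\xb)/t_k\to u$ implies $(P(x_k)-P(\xb))/t_k\to v$.
\end{proof}

The next result contains \cite[Theorem~3.8]{MY}.

\begin{theorem}\label{thm:optimality}
Let $\xb$ be a local minimizer of \eqref{eq:model} and let $u$ be critical at $\xb$. Suppose that $G$ is metrically subregular at $(\xb,0)$ in the direction $u$ and that $v:=P'_H(\xb;u)$ exists. Then there is $z^*\in N(P(\xb);\Lambda;v)$ such that
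\begin{equation}\label{eq:stationary}
    0\in\partial f(\xb;u)+D_N^*P\bigl(\xb;(u,v)\bigr)(z^*).
\end{equation}
If $P$ is weak$^*$ strictly Lipschitzian at $\xb$, the last term equals $\partial\langle z^*,P\rangle(\xb;u)$.
\end{theorem}

\begin{proof}
On $X\times\R$, consider the closed-graph mappings
\[
    G_1(x,\tau):=P(x)-\Lambda,\qquad G_2(x,\tau):=f(x)+\tau^2-(-\infty,f(\xb)]
\]
at the point $(\xb,0)$, with value $0$, in the direction $(u,1)$. The mapping $G_1$ is metrically subregular, because it does not depend on $\tau$ and $\V_\eta((\xb,0);(u,1))$ projects into $\V_\eta(\xb;u)$. The mapping $G_2$ is Lipschitz-like, because $f(x)+\tau^2$ is locally Lipschitz.

Their product is not metrically subregular. Indeed, by local minimality, every common zero $(x,\tau)$ near $(\xb,0)$ has $\tau=0$. With $t_k,u_k$ as in \eqref{eq:critical}, the point $(\xb,0)+t_k(u_k,1)$ is therefore at distance at least $t_k$ from the common zeros, while both of its residuals are $o(t_k)$.

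Now take the sequences given by Theorem~\ref{thm:core} for $G_1$ and $G_2$, with a new sequence $t_k$. Restrict each normal to the slice of its graph on which $\tau$ is constant, and discard the $\tau$-components. Relations \eqref{eq:primal} and \eqref{eq:dual} remain valid. The slices are the graphs of $G$ and of $f-I_k$, where $I_k$ is a half-line of the form $(-\infty,r_k]$. By \eqref{eq:decouple}, $y_{2,k}^*$ is a unit normal to $I_k$, so $y_{2,k}^*=1$. Writing $s_k:=P(x_{1,k})-y_{1,k}$, we obtain from \eqref{eq:decouple} and \eqref{eq:frechet_scalar} that
\[
    x_{2,k}^*\in\widehat\partial f(x_{2,k}),\qquad
    x_{1,k}^*\in\widehat D_N^*P(x_{1,k})(y_{1,k}^*),\qquad
    y_{1,k}^*\in\widehat N(s_k;\Lambda).
\]

The sequences $x_{2,k}^*$ and $y_{1,k}^*$ are bounded. By (W), we may assume that $x_{2,k}^*\wto x^*\in\partial f(\xb;u)$ and $y_{1,k}^*\wto z^*$. Then $x_{1,k}^*\wto-x^*$ by \eqref{eq:dual}. By \eqref{eq:primal}, both $(P(x_{1,k})-P(\xb))/t_k$ and $(s_k-P(\xb))/t_k$ tend to $v$. Hence $-x^*\in D_N^*P(\xb;(u,v))(z^*)$ and $z^*\in N(P(\xb);\Lambda;v)$, which proves \eqref{eq:stationary}. The last assertion is Lemma~\ref{lem:scalar} with $m=1$.
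\end{proof}

We arrive at the multiplier rule of \cite[Theorem~5.1]{MY}. Hypothesis (ii) of that theorem, which includes the attainment condition, is no longer required.

\begin{theorem}\label{thm:main}
Let $\xb$ be a local minimizer of \eqref{eq:joint_model} and let $u$ be critical at $\xb$. For $i=1,2$, let $P_i$ be weak$^*$ strictly Lipschitzian at $\xb$, and suppose that $v_i:=(P_i)'_H(\xb;u)$ exists. Assume that
\begin{enumerate}
\item[(i)] $F_1$ is metrically subregular at $(\xb,0)$ in the direction $u$;
\item[(ii)] one of the two conditions of Definition~\ref{def:normality} holds at $\xb$ in the direction $u$.
\end{enumerate}
Then there are $z_i^*\in N(P_i(\xb);\Lambda_i;v_i)$, $i=1,2$, such that
\[
    0\in\partial f(\xb;u)+\partial\langle z_1^*,P_1\rangle(\xb;u)+\partial\langle z_2^*,P_2\rangle(\xb;u).
\]
\end{theorem}

\begin{proof}
Since $P_2$ is Lipschitz near $\xb$, the mapping $F_2$ is Lipschitz-like. By Theorem~\ref{thm:joint}, $G=F_1\times F_2$ is metrically subregular in the direction $u$. Theorem~\ref{thm:optimality} gives $z^*=(z_1^*,z_2^*)\in N(P(\xb);\Lambda_1\times\Lambda_2;(v_1,v_2))$ satisfying \eqref{eq:stationary}. Taking components of the Fr\'echet normals that define $z^*$, we see that $z_i^*\in N(P_i(\xb);\Lambda_i;v_i)$. Lemma~\ref{lem:scalar} with $m=2$ completes the proof.
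\end{proof}

\section{Conclusions}\label{sec:conclusions}
The joint subregularity criterion and the directional optimality condition of \cite{MY} are two uses of Theorem~\ref{thm:core}. In the first, a normality assumption excludes the dual sequences, so the error bound holds. In the second, local minimality excludes the error bound, so the dual sequences exist and yield multipliers in the limit. The proofs need only Ekeland's principle, the fuzzy sum rule and weak$^*$ sequential compactness, and they never require a nearest point.

\begin{thebibliography}{99}

\bibitem{BYZ}
K.~Bai, J.~J. Ye, and J.~Zhang.
Directional quasi-/pseudo-normality as sufficient conditions for metric subregularity.
\emph{SIAM J. Optim.}, 29(4):2625--2649, 2019.

\bibitem{BCH}
M.~Benko, M.~\v{C}ervinka, and T.~Hoheisel.
Sufficient conditions for metric subregularity of constraint systems with applications to disjunctive and ortho-disjunctive programs.
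\emph{Set-Valued Var. Anal.}, 30:143--177, 2022. arXiv:1906.08337.

\bibitem{Clarke}
F.~H. Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, New York, 1983.

\bibitem{Ekeland}
I.~Ekeland.
On the variational principle.
\emph{J. Math. Anal. Appl.}, 47:324--353, 1974.

\bibitem{Fabian}
M.~Fabian.
Subdifferentiability and trustworthiness in the light of a new variational principle of Borwein and Preiss.
\emph{Acta Univ. Carolin. Math. Phys.}, 30(2):51--56, 1989.

\bibitem{G13}
H.~Gfrerer.
On directional metric regularity, subregularity and optimality conditions for nonsmooth mathematical programs.
\emph{Set-Valued Var. Anal.}, 21(2):151--176, 2013.

\bibitem{G14}
H.~Gfrerer.
On metric pseudo-(sub)regularity of multifunctions and optimality conditions for degenerated mathematical programs.
\emph{Set-Valued Var. Anal.}, 22(1):79--115, 2014.

\bibitem{GY}
H.~Gfrerer and J.~J. Ye.
New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis.
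\emph{SIAM J. Optim.}, 27(2):842--865, 2017.

\bibitem{KK}
D.~Klatte and B.~Kummer.
Constrained minima and Lipschitzian penalties in metric spaces.
\emph{SIAM J. Optim.}, 13(2):619--633, 2002.

\bibitem{MY}
W.~Mao and J.~J. Ye.
Directional optimality conditions for optimization problems in Asplund spaces.
arXiv:2608.26328, 2026.

\bibitem{MYvalue}
W.~Mao and J.~J. Ye.
Directional subdifferentials of the value function in Asplund spaces.
arXiv:2608.20241, 2026.

\bibitem{M06}
B.~S. Mordukhovich.
\emph{Variational Analysis and Generalized Differentiation. I: Basic Theory}.
Grundlehren der mathematischen Wissenschaften, vol.~330. Springer, Berlin, 2006.

\end{thebibliography}

\end{document}
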